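# Recombination Policy Gradients: Optimal Credit Assignment under Filtered Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much gradient noise is unavoidable when $K$ agents propose outputs, a router deploys one, and only that output is graded. Shared reward is unbiased, but its noise, summed over agents, is of order $K$. Winner-take-all has variance of order one but is biased. We prove that with one completion per agent no method improves on order $K$, even for a softmax router, and that one spare, ungraded completion per agent removes this barrier. The spares let us replay the router on recombined slates and weight each agent by how much its completion mattered. The resulting signal is exactly unbiased and uses no critic. For softmax routers it has a closed form, with total noise at most $2$ for every $K$ and every temperature. For arbitrary routers and $Q$ replays its noise is $O(\log K+K^2/(K+Q))$, and no estimator, biased or not, has a better worst-case rate. The same law determines the optimal regret up to logarithms. Under softmax routing, $K$ agents with $n$ actions each attain summed regret $\widetilde O(\sqrt{KnT})$, while any learner that sees only the shared reward can be forced to $\Omega(K\sqrt{nT})$.

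## 1 Introduction

In a routed multi-agent LLM system, several agents answer a prompt, a router picks one answer, and that answer alone receives a reward. Training must turn this one number into a policy gradient for every agent, including the agents whose answers were never graded.

The two standard rules fail in opposite ways. *Shared reward* pays every agent, so it is unbiased and its total noise grows linearly with the team. *Winner-take-all* pays one agent, so its total variance is bounded, but Ben-Gal and Tong [1] proved that it is biased by the return each agent displaces from the others. They then studied signals that subtract an estimated counterfactual reward. Such signals depend on an outcome model. In their experiments the doubly robust signal was 15.4 times as noisy as shared reward once the router became confident. The training gain they established was under a uniform router, where winner-take-all has no bias.

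This leaves the main question open. When the router reads the answers, can a signal be as correct as shared reward and as quiet as winner-take-all? We answer it with matching upper and lower bounds. Our signal *multiplies* the reward by a weight computed from the router alone, and it never estimates a counterfactual reward. Our contributions are:

1. **A barrier.** With one completion per agent, every estimator has worst-case noise of order $K$, even for the softmax router of [1] (Theorem 1).
2. **The best signal.** With two completions, every centred signal that is unbiased for all policies and rewards is one explicit signal plus noise. That signal has the least worst-case noise for each mechanism and policy (Proposition 1).
3. **Computation.** Replaying the mechanism on recombined slates estimates this signal without bias (Theorem 2). For softmax routers, a closed form has total noise at most $2$ (Theorem 3).
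4. **The noise law.** With $Q$ replays, the optimal noise over all routers is $\Theta(\log K+K^2/(K+Q))$. A corresponding law holds for general mechanisms (Theorem 4).
5. **Learning.** The same signal attains the optimal summed regret up to logarithms. Under softmax routing it saves a factor $K$ in graded episodes over shared reward, again up to logarithms (Theorem 5).

**Roadmap.** Section 3 sets up the model and the barrier. Section 4 characterizes valid weights, and Section 5 computes them. Section 6 shows that they are optimal for estimation and for learning. All proofs are in the appendix.

## 2 Related Work

**Credit under shared rewards.** Difference rewards, COMA, and optimal multi-agent baselines subtract a counterfactual value from the reward [2, 3, 4]. Ben-Gal and Tong [1] develop this approach for filtered feedback and give an exact variance decomposition for signals of that form. Yang and Liu [5] remove the dependence of each agent's variance on team size, given an analytical model that points toward better states. We assume no reward model, bound the noise summed over all agents, and prove lower bounds against every estimator.

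**Conditioning and variance.** Conditioning the score on the rewarded outcome is the idea behind hindsight credit assignment, COCOA, and marginal policy gradients [6, 7, 8]. Hindsight methods learn the conditional law, and errors in it can bias the gradient [7]. For candidate generators followed by a ranker, Kiyohara et al. [9] lower the variance by dropping a term, which also introduces bias. We condition on a finite pool as well as on the outcome. This makes the conditional law available from the mechanism alone.

Several of our tools are borrowed. The two-sample update is that of RLOO [10], and the pool with random signs is the supersample of Steinke and Zakynthinou [11]. Lemma 2 is a case of the inequality between Fisher and mutual information of Barnes and Özgür [12]. Conditioning on the latent variables of a softmax draw appears in [13]. Proposition 1 uses the completeness argument of Halmos [14].

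**Multi-agent LLM systems.** C3 [15] and CCPO [16] obtain credit from graded counterfactual rollouts. C3's variance has no term for the number of agents when each decision point receives its own budget of graded continuations. Our replays are ungraded, and one grade serves the whole team.

**Regret and lower bounds.** In bandits with mediator feedback the reward attaches to an observed outcome. Applied to slates, the bound of Eldowa et al. [17] competes with the best joint slate, needs the router's full table, and is of order $K\sqrt{nT\log n}$ in the worst case. We study the sum of the agents' individual regrets under limited access to the router. We use log-barrier mirror ascent [18] and coordinatewise testing arguments in the style of Assouad's method [19, 20].

## 3 Mechanisms, Replays, and the One-Completion Barrier

**Notation.** We write $[K]=\{1,\dots,K\}$ and assume $K\ge2$. Logarithms are natural, and $\mathrm{MI}$ is mutual information. The letter $c$ and the symbols $O,\Omega,\Theta$ involve only positive absolute constants. A tilde also hides logarithms.

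We use the model of [1], one layer at a time. Given the history $H$, the agents independently sample *completions* $A_i\sim\pi_{\theta_i}(\cdot\mid H)$, which form the *slate* $A$. A *mechanism* draws an output $Y\sim M(\cdot\mid H,A)$. Completions and outputs lie in countable sets. The law of the reward $G\in[0,1]$ depends only on $(H,Y)$. Later layers can be counted as part of the mechanism or, if they read only $(H,Y)$, as part of the reward.

The objective is $J=\mathbb E[G]$, and the parameters $\theta_i$ enter only through agent $i$'s policy. The score $\Psi_i=\nabla_{\theta_i}\log\pi_{\theta_i}(A_i\mid H)$ is square-integrable. We assume the usual identities $\mathbb E[\Psi_i\mid H]=0$ and $\nabla_iJ=\mathbb E[\Psi_iG]$.

An update $u=(u_1,\dots,u_K)$ is *gradient-correct* if $\mathbb E u_i=\nabla_iJ$ for all $i$. Its *noise* is $\sum_i\mathbb E\|u_i-\nabla_iJ\|^2$. Numerical noise levels refer to the normalization $\|\Psi_i\|\le1$. Shared reward, $u_i=\Psi_iG$, then has noise at most $K$.

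**Spares and replays.** A *spare* $A_i'$ is a second independent completion of agent $i$, with score $\Psi_i'$. For $\tau\in\{\pm1\}^K$, the *recombination* $A^\tau$ uses $A_i$ where $\tau_i=1$ and $A_i'$ where $\tau_i=-1$. A *replay* runs the mechanism on a slate without grading the result. The mechanism has *width* $N$ if, for every $(H,A,A')$, the $2^K$ recombinations together can produce at most $N$ different outputs.

**The estimation problem.** An *estimator* processes $T$ independent prompts. On each it sees the prompt and $m$ completions per agent, with their scores. The first completions form the deployed slate, and the estimator sees its $Y$ and $G$. It may then replay $Q$ slates of these completions, chosen adaptively. At the end it reports an estimate of $\nabla J$. It may be biased, and it may fit any model to its data.

The *minimax error* of a class of systems is the least worst-case mean squared error over the systems in that class with $\|\Psi_i\|\le1$. Averaging a gradient-correct update of noise $V$ gives error $V/T$, so lower bounds on the error are also lower bounds on noise.

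### 3.1 Routed Systems

A *router* selects an index $I\in[K]$ by an arbitrary rule and outputs $Y=(I,A_I)$. Every router has width $2K$. The *softmax router* of [1] selects $j$ with probability
$$
p_j=(1-\epsilon)\frac{w_j}{\sum_kw_k}+\frac\epsilon K, \tag{1}
$$
where $w_j=w_j(H,A_j)>0$ is the exponentiated rating of completion $j$. For softmax routers, the estimator also sees the rating of every generated completion.

**Theorem 1 (One completion per agent cannot beat shared reward).** *Let $\epsilon\le1/2$, $m=1$ and $T\ge K^4$. For every $Q$, the minimax error over softmax-routed systems is $\Theta(K/T)$.*

The ratings determine the router's behavior on every subset of the slate. The theorem therefore covers removal signals computed from one slate, with or without propensity weights and learned critics.

## 4 Valid Weights

From here on each agent has one spare. We consider updates
$$
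u_i=W_i\,\bigl(G-\tfrac12\bigr)\,(\Psi_i-\Psi_i'), \tag{2}
$$
where the *weight* $W_i$ is a bounded function of $(H,A,A',Y)$ and fresh randomness. The choice $W_i=1$ is a centred form of shared reward.

It helps to sample in a different order. First draw two completions $A_i^+,A_i^-$ per agent, and call $\mathcal P=(H,A^+,A^-)$ the *pool*. Then draw uniform signs $\sigma\in\{\pm1\}^K$ and set $A_i=A_i^{\sigma_i}$ and $A_i'=A_i^{-\sigma_i}$. Given the pool, the slate is uniform on a cube, whatever the policies are. Let
$$
\mu_i:=\mathbb E[\sigma_i\mid\mathcal P,Y].
$$
We call $W_i$ *valid* if $\mathbb E[\sigma_iW_i\mid\mathcal P,Y]=\mu_i$.

**Lemma 1 (Weight invariance).** *If $W_i$ is valid, then for every integrable $f$, which may depend on $H$,*
$$
\mathbb E\bigl[W_i(G-\tfrac12)\bigl(f(A_i)-f(A_i')\bigr)\bigm|H\bigr]=\operatorname{Cov}\bigl(G,f(A_i)\mid H\bigr).
$$
*In particular, (2) is gradient-correct.*

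The valid weight with the least second moment is the *recombination weight*
$$
W_i^\star:=\sigma_i\mu_i=\frac{\sum_\tau\tau_i\,M(Y\mid H,A^\tau)}{\sum_\tau M(Y\mid H,A^\tau)}. \tag{3}
$$
Among the recombinations that reproduce the deployed output, it is the share that keep agent $i$'s completion minus the share that use its spare.

**Example: a confident router.** The router deploys the highest-rated completion. The last three columns give the multiplier of the reward under each rule.

| Agent | Rating of $A_i$ | Rating of $A_i'$ | Shared reward | Winner-take-all | $W_i^\star$ |
|---|---|---|---|---|---|
| 1 | 9 | 2 | 1 | 1 | 1 |
| 2 | 5 | 12 | 1 | 0 | 1 |
| 3 | 4 | 6 | 1 | 0 | 0 |

Agent 2 lost, but its spare would have won, so its choice affected the output. Winner-take-all is biased because it ignores agent 2. Shared reward is noisy because it pays agent 3.

The form (2) loses nothing among centred updates.

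**Proposition 1 (The recombination weight is optimal for each mechanism).** *Fix $H$ and a mechanism with finite completion and output sets. Let $X_i$ be a bounded function of $(A,A',Y,G)$ and fresh randomness, which may depend on the mechanism but not on the policies or the reward law. Suppose $X_i(\Psi_i-\Psi_i')$ is gradient-correct for all tabular softmax policies and all binary reward laws. Then, for every choice of policies,*
$$
\sup_{\text{reward laws}}\mathbb E\bigl\|X_i(\Psi_i-\Psi_i')-\nabla_iJ\bigr\|^2\ \ge\ \tfrac14\,\mathbb E\bigl[\mu_i^2\,\|\Psi_i-\Psi_i'\|^2\bigr].
$$
*Equality holds for $X_i=W_i^\star(G-\frac12)$.*

## 5 Computing Recombination Weights

The sums in (3) have $2^K$ terms, so we sample them. Let $\tau^0=(1,\dots,1)$ and $Y^0=Y$. For $r=1,\dots,Q$, draw $\tau^r$ uniformly and replay $A^{\tau^r}$ to obtain $Y^r$. Set
$$
S=\{r\in\{0,\dots,Q\}:Y^r=Y\},\qquad W_i=\frac1{|S|}\sum_{r\in S}\tau^r_i. \tag{4}
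$$
Counting the deployed slate as one of the samples is what makes this ratio exactly valid. Define
$$
\Gamma(K,N,Q):=\min\Bigl\{K,\ \log N+\frac{KN}{N+Q}\Bigr\}.
$$

**Theorem 2 (Recombination bounds the total noise).** *For every mechanism and every $Q\ge0$, the weights (4) are valid. If the mechanism has width $N$, then*
$$
\sum_i\mathbb E[W_i^2\mid\mathcal P]\le2\Gamma(K,N,Q).
$$
*Hence the noise of (2) is at most $\frac12\Gamma\,\mathbb E\max_i\|\Psi_i-\Psi_i'\|^2$, which is at most $2\Gamma$ when $\|\Psi_i\|\le1$.*

The term $\log N$ bounds the information about the slate that passes through the mechanism. All agents share this budget, so a narrow filter makes credit assignment easier. The second term is the cost of finding recombinations that reproduce $Y$. The procedure does not need to know $N$.

The information budget is also shared across layers.

**Corollary 1 (Depth adds no information cost).** *Consider any number of layers with separate parameters and $K$ agents in total, where each layer reads the prompt and all earlier completions. Suppose the reward law depends only on the prompt and a final answer with at most $N$ values per prompt. Apply (4) to each layer, with $Q$ ungraded runs of the rest of the system as its replays. The update is gradient-correct, and*
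$$
\sum_i\mathbb E W_i^2\le2\log N+\frac{KN}{Q+1}.
$$

### 5.1 Recombination Weights under Softmax Routing

For the router (1), it is enough to rate the spares. Write $w_i'=w_i(H,A_i')$. After observing $I$, set $Z=0$ with probability $\epsilon/(Kp_I)$. Otherwise draw $Z$ from the exponential law with rate $\sum_kw_k$. Define
$$
W_I=1,\qquad W_i=\tanh\frac{Z\,(w_i'-w_i)}2\quad(i\ne I). \tag{5}
$$

**Theorem 3 (An unbiased signal as quiet as winner-take-all).** *For all ratings and all $\epsilon\in[0,1]$, the weights (5) are valid and*
$$
\mathbb E[W_i^2\mid\mathcal P]\le2\,\mathbb P(I=i\mid\mathcal P).
$$
*Hence $\mathbb E\|u_i\|^2\le\frac12\mathbb E[\mathbf 1_{\{I=i\}}\|\Psi_i-\Psi_i'\|^2]$. When $\|\Psi_i\|\le1$, the total noise is at most $2$.*

The selected agent receives full weight. The hyperbolic tangent gives the others exactly the correction that removes the bias of winner-take-all. It lies in $[-1,1]$, so the bound survives an arbitrarily confident router with no exploration.

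Group-based training already samples and grades several slates per prompt. Each slate can then serve as the other's spare.

**Corollary 2 (No extra generation or grading).** *Route and grade $A'$ independently of $A$, obtaining $I'$, $G'$ and $Z'$ in the same way. Set $W_i=1$ for $i\in\{I,I'\}$, and $W_i=\tanh\bigl((Z-Z')(w_i'-w_i)/2\bigr)$ otherwise. Then*
$$
u_i=W_i\cdot\tfrac12(G-G')(\Psi_i-\Psi_i')
$$
*is gradient-correct, and $\sum_i\mathbb E[W_i^2\mid\mathcal P]\le4$.*

With $W_i=1$ this is the centred shared-reward update of [1, 10] for two slates. The weighted update has the same mean and is no larger on any sample. It is therefore never noisier, for any policies and rewards.

## 6 Optimal Noise and Optimal Learning

Proposition 1 concerns unbiased signals on one prompt. The next result allows bias, adaptive replays, more completions, and learning across prompts.

**Theorem 4 (The noise law).** *Let $m,N\ge2$, $Q\ge0$ and $T\ge K^3$. The minimax error is*

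1. *$\Theta\bigl(\Gamma(K,N,Q)/T\bigr)$ over mechanisms of width $N$;*
2. *$\Theta\bigl(\bigl(\log K+\frac{K^2}{K+Q}\bigr)/T\bigr)$ over routers;*
3. *$\Theta(1/T)$ over softmax routers.*

*Each rate is attained by averaging (2). The lower bounds hold with known policies, and the first two hold for deterministic mechanisms.*

For a general router, $O(K)$ replays leave the worst-case noise at order $K$. This includes removing or replacing each agent once. Reaching the floor $\log K$ takes $\Theta(K^2/\log K)$ replays.

### 6.1 Regret

Lower noise is useful if it makes agents learn faster. Let every agent have $n\ge2$ actions, and fix any sequence of $T$ routers and reward laws, unknown to the learner. In round $t$ the learner chooses a slate $A_t$, sees the output and its reward, and may then make $Q$ replays on any slates. For softmax routers it may also read the ratings.

Let $J_t(a)$ be the mean reward of slate $a$ in round $t$. The *summed regret* is
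$$
\mathrm{Reg}_T=\sum_{i=1}^K\max_{a\in[n]}\ \mathbb E\sum_{t=1}^T\bigl[J_t(a,A_{t,-i})-J_t(A_t)\bigr].
$$

Our learner starts each agent at the uniform policy. In each round it draws an action and a spare per agent, computes $W_i$ by (4) or (5), and updates
$$
\hat g_i=W_i\bigl(G-\tfrac12\bigr)\Bigl(\frac{e_{A_i}}{\pi_i(A_i)}-\frac{e_{A_i'}}{\pi_i(A_i')}\Bigr),\qquad
\pi_i\leftarrow\arg\max_{q}\ \bigl\{\eta\langle q,\hat g_i\rangle-D(q,\pi_i)\bigr\}. \tag{6}
$$
Here $e_a$ is a coordinate vector, $q$ ranges over probability vectors, and
$$
D(q,\pi)=\sum_a\Bigl(\frac{q(a)}{\pi(a)}-1-\log\frac{q(a)}{\pi(a)}\Bigr).
$$

**Theorem 5 (Recombination learns at the optimal rate).** *Let $\Gamma=\Gamma(K,2K,Q)$ for general routers and $\Gamma=1$ for softmax routers.*

1. *For $T\ge2$ and $\eta=\min\{1,\sqrt{Kn\log T/(\Gamma T)}\}$, the learner (6) satisfies*
$$
\mathrm{Reg}_T\le2\sqrt{\Gamma KnT\log T}+K(1+n\log T).
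$$
2. *For $T\ge K^3n$, every learner has $\mathrm{Reg}_T\ge c\sqrt{\bigl(1+\frac{K^2}{K+Q}\bigr)KnT}$ on some sequence of routers and rewards.*
3. *Under the uniform router and for $T\ge Kn$, every learner has $\mathrm{Reg}_T\ge c\sqrt{KnT}$ for some fixed reward law. If the learner sees only its slates and their rewards, and $T\ge K^2n$, the bound becomes $cK\sqrt{nT}$.*

Under softmax routing, average summed regret $\alpha$ therefore takes $\widetilde\Theta(Kn/\alpha^2)$ graded episodes, against $\Omega(K^2n/\alpha^2)$ from shared reward alone. With $K^2$ replays, every router is as easy as the uniform one, up to logarithms.

In large softmax-routed teams, summed regret also controls the distance to the best team.

**Corollary 3 (Large teams approach the global optimum).** *Fix a reward law and a softmax router with $\epsilon=0$ and all $w_j\in[1,\kappa]$. Let $J^\star$ be the largest mean reward of any slate. Then*
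$$
J^\star-\frac1T\sum_t\mathbb E\,J(A_t)\le\kappa\,\frac{\mathrm{Reg}_T}T+\frac{\kappa^2(\kappa-1)}K .
$$

## 7 Conclusion

Under routing, noise of order $K$ is unavoidable with one completion per agent. With two, the optimal noise is constant for softmax routers and $\Theta(\log K+K^2/(K+Q))$ for general routers. Recombination attains both rates without bias or a reward model, and it gives the optimal summed regret up to logarithms.

**Limitations.** We report no experiments. The lower bounds are worst-case, allow one graded slate per prompt, and require $T$ to exceed a polynomial in $K$ that we have not optimized. An accurate outcome model may do better on a particular task. Replays cost generation when the mechanism is itself a language model. The regret bounds concern finite action sets and leave a logarithmic gap.

## Appendix A. Proofs of Main Results

### A.1 Two Lemmas

**Lemma 2 (Information bounds the conditional mean).** *If $V$ is uniform on $\{\pm1\}^d$ and $O$ is any random variable, then $\mathbb E\|\mathbb E[V\mid O]\|^2\le2\,\mathrm{MI}(V;O)$.*

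*Proof.* Let $\nu$ be a law on the cube with mean $\bar v$. The variational formula for relative entropy and the bound $\cosh s\le e^{s^2/2}$ give
$$
\mathrm{KL}(\nu\,\|\,\mathrm{unif})\ge\|\bar v\|^2-\sum_k\log\cosh\bar v_k\ge\tfrac12\|\bar v\|^2 .
$$
Apply this to the law of $V$ given $O$, and average. ∎

All our lower bounds use families of the following form, indexed by $x\in\{0,1,\dots,n\}^d$.

- Each prompt or round has a hidden *table* $\omega$, drawn independently from a law that does not depend on $x$.
- The mechanism may depend on $\omega$ but not on $x$. The policies depend on neither.
- The reward is Bernoulli with mean $\frac12+\delta\sum_{i\le d}\varphi_i(x_i)$. Here $\varphi_i(0)=0$, each $\varphi_i(a)$ is a function of $(\omega,Y)$, and $|\sum_i\varphi_i(x_i)|\le\Lambda$ for every $x$.

Let $O$ be everything observed on one prompt. Let $\mathbb E_0$ denote expectation at $x=0$, where $G$ is an independent fair coin, and put $\bar\varphi_i(a)=\mathbb E_0[\varphi_i(a)\mid O]$.

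**Lemma 3 (Hidden tables).** *Suppose that every strategy on a single prompt satisfies*
$$
\sum_{i\le d}\sum_{a\in[n]}\mathbb E_0\,\bar\varphi_i(a)^2\le\rho .
$$
*Let $T\ge dn\Lambda^2/(8\rho)$ and $\delta=\sqrt{dn/(128\rho T)}$, so that $\delta\Lambda\le\frac14$.*

*(a) Suppose $n=1$, the parameters are scalar, and $\nabla_iJ=\delta\gamma_ix_i$ with $|\gamma_i|\ge\gamma>0$ for $i\le d$. Then the minimax error is at least $d^2\gamma^2/(700\rho T)$.*

*(b) Suppose $n\ge2$, $d=K$, and each slate $a$ has mean reward $\frac12+\delta\sum_i\gamma_i\mathbf 1_{\{a_i=x_i\}}$ after averaging over $\omega$, with $\gamma_i\ge\gamma>0$. Then every learner has $\mathrm{Reg}_T\ge\frac1{91}\gamma K\sqrt{KnT/\rho}$ for some $x$ and some sequence of tables.*

*Proof.* Draw the $x_i$ independently, each equal to $0$ with probability $\frac12$ and otherwise uniform on $[n]$. Let $P_{i,a}$ be the law of the whole record given $x_i=a$. The record includes the learner's random seed.

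*Step 1: one prompt.* Fix the past, and with it the strategy on the current prompt. Only the conditional law of $G$ depends on $x$. Relative to $x=0$, the joint law of $(\omega,Y,O)$ therefore has density $1+2\delta(2G-1)\sum_i\varphi_i(x_i)$. This remains true when the replays depend on $G$. Hence $O$ has density
$$
f_x=1+2\delta(2G-1)\sum_i\bar\varphi_i(x_i)\ \ge\ \tfrac12 .
$$
Suppose $x_i=0$, and let $x'$ be $x$ with that coordinate changed to $a$. Bounding relative entropy by the $\chi^2$ divergence,
$$
\mathrm{KL}(f_x\|f_{x'})\le\mathbb E_0\frac{(f_x-f_{x'})^2}{f_{x'}}\le8\delta^2\,\mathbb E_0\,\bar\varphi_i(a)^2 .
$$

*Step 2: all prompts.* Let $\rho_{t,i,a}$ be the value of $\mathbb E_0\,\bar\varphi_i(a)^2$ for the strategy used on prompt $t$. It is a nonnegative function of the past, and $\sum_{i,a}\rho_{t,i,a}\le\rho$. Convexity of relative entropy, the chain rule, and $\mathbb P(x_i=0)=\frac12$ give
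$$
\mathrm{KL}(P_{i,0}\|P_{i,a})\le8\delta^2\sum_t\mathbb E[\rho_{t,i,a}\mid x_i=0]\le16\delta^2\sum_t\mathbb E\,\rho_{t,i,a}.
$$
The sum over $i$ and $a$ is at most $16\delta^2\rho T=dn/8$. By the inequalities of Pinsker and Jensen,
$$
\frac1{dn}\sum_{i,a}\mathrm{TV}(P_{i,0},P_{i,a})\le\frac14. \tag{7}
$$

*Step 3: estimation.* Any number $s$ satisfies $s^2+(s-\delta\gamma_i)^2\ge\delta^2\gamma^2/2$. The Bayes risk in coordinate $i$ is therefore at least $\frac14\delta^2\gamma^2\bigl(1-\mathrm{TV}(P_{i,0},P_{i,1})\bigr)$. By (7), the total is at least $\frac3{16}d\delta^2\gamma^2\ge d^2\gamma^2/(700\rho T)$.

The estimator of Section 3 also sees the prompt. To account for this, make the prompt uniform on $R$ labels and draw an independent table for each label. As $R\to\infty$, the probability that a label repeats among the $T$ prompts tends to zero. The gradient of the resulting system converges in $L^2$ to its average over $\omega$. Estimates may be clipped to $[-1,1]^K$ without increasing their error, so the bound passes to the limit.

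*Step 4: regret.* Compare agent $i$ with the action $x_i$, or with any action if $x_i=0$. The slate of a round is independent of that round's table, so agents with $x_i=0$ contribute zero on average. Let $F_i(a)$ be the fraction of rounds in which agent $i$ plays $a$. The regret, averaged over $x$ and the tables, is at least
$$
\frac{\delta\gamma T}{2n}\sum_{i,a}\bigl(1-\mathbb E_{P_{i,a}}F_i(a)\bigr)\ \ge\ \frac{\delta\gamma TK}2\Bigl(1-\frac1n-\frac14\Bigr)\ \ge\ \frac{\delta\gamma TK}8 .
$$
The first inequality uses $\sum_a\mathbb E_{P_{i,0}}F_i(a)=1$ and (7). Substituting $\delta$ gives (b). ∎

### A.2 Proof of Theorem 1

Averaging shared reward gives error at most $K/T$. For the lower bound we apply Lemma 3(a) with $d=K-1$.

*Step 1: the system.* Agent $K$ has a single completion, with $w_K=1$. Each agent $i<K$ samples $(s,k)\in\{\pm1\}\times[K]$ with probability proportional to $e^{\theta_is}$, at $\theta_i=0$. Its policy is uniform, and its score is $\Psi_i=s$.

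The table marks one completion of each such agent as *strong*, uniformly and independently. Let $v_i$ be the sign of that completion. Strong completions have $w=K$, and the other completions of these agents have $w=1/K$. Set $\varphi_i(1)=\mathbf 1_{\{I=K\}}v_i$, so we may take $\Lambda=K$.

If the slate contains $h$ strong completions, agent $K$ is selected with probability
$$
p(h)=\frac{1-\epsilon}{1+hK+(K-1-h)/K}+\frac\epsilon K .
$$
This is decreasing in $h$. Moreover $p(1)\le1/K$, and $p(0)-p(1)\ge\frac12\bigl(\frac12-\frac13\bigr)=\frac1{12}$.

*Step 2: the gradient.* Let $b_i$ indicate that $A_i$ is strong, so $h=\sum_ib_i$. The triples $(\Psi_i,v_i,b_i)$ are independent across agents, and $v_k$ is a uniform sign independent of $b_k$. Hence
$$
\nabla_iJ=\delta\sum_kx_k\,\mathbb E[\Psi_iv_k\,p(h)]=\delta x_i\,\mathbb E[\Psi_iv_i\,p(h)] .
$$
We have $\mathbb E[\Psi_iv_ib_i]=\frac1{2K}$ and $\mathbb E[\Psi_iv_i]=0$. Writing $h'=h-b_i$, we obtain
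$$
\gamma_i=-\frac1{2K}\,\mathbb E\bigl[p(h')-p(h'+1)\bigr].
$$
A union bound gives $\mathbb P(h'=0)\ge\frac12$, so $|\gamma_i|\ge\gamma:=1/(48K)$.

*Step 3: the information.* The ratings reveal the $b_i$. At $x=0$, all other observations are independent of the table given the slate and the $b_i$. Thus $\mathbb E_0[v_i\mid O]$ equals $\Psi_i$ if $b_i=1$, and $-\Psi_i/(2K-1)$ if $b_i=0$. Therefore
$$
\mathbb E_0\,\bar\varphi_i(1)^2\le\mathbb P(b_i=1,\,I=K)+\frac1{(2K-1)^2}\le\frac1{2K^2}+\frac1{2K^2},
$$
and we may take $\rho=1/K$. For $T\ge K^4$, Lemma 3(a) gives error at least $cK/T$. ∎

### A.3 Proof of Lemma 1

We have $f(A_i)-f(A_i')=\sigma_i\bigl(f(A_i^+)-f(A_i^-)\bigr)$, and the second factor is a function of the pool. Given $(\mathcal P,Y)$, the reward is independent of $(\sigma,W_i)$. The left side of the lemma therefore depends on $W_i$ only through $\mathbb E[\sigma_iW_i\mid\mathcal P,Y]$.

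For a valid weight it equals its value at $W_i=1$. Since $A_i'$ is independent of $G$ given $H$, that value is $\operatorname{Cov}(G,f(A_i)\mid H)$. Taking $f$ to be the score proves gradient-correctness. ∎

### A.4 Proof of Proposition 1

*Step 1: separate the reward.* For binary $G$, write $X_i=X^0+W(G-\frac12)$, where $X^0$ and $W$ do not depend on $G$. With $g(y)=\mathbb E[G\mid Y=y]$, the expected update is
$$
\mathbb E[X^0(\Psi_i-\Psi_i')]+\sum_y\bigl(g(y)-\tfrac12\bigr)\,\mathbb E\bigl[\mathbf 1_{\{Y=y\}}W(\Psi_i-\Psi_i')\bigr].
$$
The true gradient is the same expression with $X^0=0$ and $W=1$. The two agree for every $g$, so their coefficients agree. For a tabular softmax policy, $\Psi_i-\Psi_i'=e_{A_i}-e_{A_i'}$. Hence, for every $y$, the function
$$
F_y(\mathcal P):=\mathbb E\bigl[\mathbf 1_{\{Y=y\}}(W-1)(e_{A_i}-e_{A_i'})\bigm|\mathcal P\bigr]
$$
has mean zero under all policies of full support.

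*Step 2: $W$ is valid.* The function $F_y$ does not depend on the policies. It is also unchanged when any agent's two completions are exchanged. Its mean,
$$
\sum_{a^+,a^-}F_y(a^+,a^-)\prod_k\pi_k(a_k^+)\,\pi_k(a_k^-),
$$
is a polynomial that is homogeneous in each $\pi_k$. It vanishes on all positive probability vectors, hence on all positive vectors, so all its coefficients vanish. By the exchange symmetry, every value of $F_y$ is a positive multiple of one of these coefficients. Thus $F_y=0$.

Since $e_{A_i}-e_{A_i'}=\sigma_i(e_{A_i^+}-e_{A_i^-})$, it follows that $\mathbb E[\sigma_iW\mid\mathcal P,Y]=\mu_i$ whenever $A_i^+\ne A_i^-$. On the other pools the update is zero.

*Step 3: the noise.* Let $G$ be an independent fair coin. Then $\nabla_iJ=0$, and the mean squared error is
$$
\mathbb E\bigl[\bigl((X^0)^2+W^2/4\bigr)\|\Psi_i-\Psi_i'\|^2\bigr].
$$
The norm is a function of the pool, so conditional Jensen gives the lower bound. For $X_i=W_i^\star(G-\frac12)$, the update is gradient-correct and its second moment is at most the stated value for every reward law. This gives equality. ∎

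### A.5 Proof of Theorem 2 and Corollary 1

Condition on the pool, and let $\sigma^r$ be the coordinatewise product of $\sigma$ and $\tau^r$. The vectors $\sigma^0=\sigma,\sigma^1,\dots,\sigma^Q$ are independent and uniform. Hence the pairs $(\sigma^r,Y^r)$, $r=0,\dots,Q$, are independent and identically distributed, and
$$
\sigma_iW_i=\frac1{|S|}\sum_{r\in S}\sigma_i^r .
$$

*Step 1: validity.* Condition also on $Y^0,\dots,Y^Q$, which fixes $S$. The vectors $\sigma^r$ with $r\in S$ are then independent, each with mean $\mu=(\mu_i)_i$. Their average has mean $\mu$, which proves validity. It also follows that
$$
\sum_i\mathbb E[W_i^2\mid\mathcal P,Y^0,\dots,Y^Q]\le\|\mu\|^2+\frac K{|S|}.
$$

*Step 2: the two terms.* Lemma 2, applied given the pool, yields $\mathbb E[\|\mu\|^2\mid\mathcal P]\le2\,\mathrm{MI}_{\mathcal P}(\sigma;Y)$. Here the subscript denotes information under the conditional law.

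Let $n_r$ be the number of indices $r'$ with $Y^{r'}=Y^r$, so that $n_0=|S|$. The sum $\sum_r1/n_r$ counts the distinct outputs and is at most $N$. By exchangeability, $\mathbb E[1/|S|\mid\mathcal P]\le N/(Q+1)$. Therefore
$$
\sum_i\mathbb E[W_i^2\mid\mathcal P]\le2\,\mathrm{MI}_{\mathcal P}(\sigma;Y)+K\min\Bigl\{1,\frac N{Q+1}\Bigr\}. \tag{8}
$$
The information is at most $\log N$, the minimum is at most $2N/(N+Q)$, and $|W_i|\le1$. These facts give the bound $2\Gamma$. The noise bound follows because $|G-\frac12|\le\frac12$ and $\|\Psi_i-\Psi_i'\|$ is a function of the pool.

*Step 3: layers.* Let layer $\ell$ have history $H_\ell$, slate $A_{(\ell)}$, pool $\mathcal P_\ell$ and signs $\sigma_{(\ell)}$. Lemma 1 gives gradient-correctness for each layer. The final answer depends on the pool and signs only through $(H_\ell,A_{(\ell)})$, so
$$
\mathrm{MI}(\sigma_{(\ell)};Y\mid\mathcal P_\ell)\le\mathrm{MI}(A_{(\ell)};Y\mid H_\ell).
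$$
Since $H_{\ell+1}=(H_\ell,A_{(\ell)})$, the chain rule bounds the sum of the right sides by the entropy of $Y$ given the prompt. That entropy is at most $\log N$. Averaging (8) and summing over layers proves Corollary 1. ∎

### A.6 Proof of Theorem 3 and Corollary 2

*Step 1: the router as a race.* Given the slate, draw independent exponential clocks $C_k$ with rates $w_k$. With probability $\epsilon$ the router *explores*: it takes $I$ uniform and sets $Z=0$. Otherwise it takes $I=\arg\min_kC_k$ and $Z=\min_kC_k$.

The minimum is exponential with rate $\sum_kw_k$ and is independent of the index that attains it. Also, $\mathbb P(\text{explore}\mid H,A,I)=\epsilon/(Kp_I)$. So $(I,Z)$ has the joint law used in (5).

*Step 2: validity.* Fix $i$. Condition on the pool, the exploration coin, the uniform index, and $(\sigma_k,C_k)_{k\ne i}$. The sign $\sigma_i$ is still uniform. If the router explores and picks $i$, then $W_i=1$ and both claims are immediate under this conditioning.

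Otherwise, let $z=0$ if the router explores and $z=\min_{k\ne i}C_k$ if it does not. With $w_i^\pm=w_i(H,A_i^\pm)$,
$$
L_\pm:=\mathbb P(I\ne i\mid\sigma_i=\pm1)=e^{-w_i^\pm z}.
$$
On $\{I\ne i\}$, the output is fixed by the conditioning, $Z=z$, and
$$
\sigma_iW_i=\tanh\frac{z(w_i^--w_i^+)}2=\frac{L_+-L_-}{L_++L_-}=\mathbb E[\sigma_i\mid I\ne i].
$$
On $\{I=i\}$ we have $W_i=1$. Hence $\mathbb E[\sigma_i(W_i-1)f(Y)]=0$ for every bounded $f$. Averaging over everything but the pool proves validity.

*Step 3: the second moment.* Under the same conditioning,
$$
\mathbb E[W_i^2\mathbf 1_{\{I\ne i\}}]=\frac{(L_+-L_-)^2}{2(L_++L_-)}\le\frac{|L_+-L_-|}2\le1-\frac{L_++L_-}2=\mathbb P(I=i),
$$
where the second inequality uses $L_\pm\le1$. The event $\{I=i\}$ contributes another $\mathbb P(I=i)$. The bounds on $u_i$ follow as in A.5, and this proves Theorem 3.

*Step 4: two graded slates.* Run an independent race on each slate. Condition as in Step 2 for both races, and define $z$ and $z'$ accordingly. If an exploring draw picks $i$, then $W_i=1$. Otherwise
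$$
L_\pm:=\mathbb P\bigl(i\notin\{I,I'\}\mid\sigma_i=\pm1\bigr)=e^{-w_i^\pm z-w_i^\mp z'},
\qquad
\frac{L_+-L_-}{L_++L_-}=\tanh\frac{(z-z')(w_i^--w_i^+)}2 .
$$
Steps 2 and 3, with $\{i\notin\{I,I'\}\}$ in place of $\{I\ne i\}$, now give
$$
\mathbb E[\sigma_i(W_i-1)\mid\mathcal P,Y,Y']=0,\qquad \mathbb E[W_i^2\mid\mathcal P]\le2\,\mathbb P(i\in\{I,I'\}\mid\mathcal P).
$$
The second bound sums to at most $4$. By the first, and the argument of Lemma 1, the update has the same mean as $\frac12(G-G')(\Psi_i-\Psi_i')$. That mean is $\nabla_iJ$. ∎

### A.7 Proof of Theorem 4

The upper bounds follow from Theorems 2 and 3. For the lower bounds we build a mechanism whose replays rarely say anything about the output that was graded.

*Step 1: address mechanisms.* Choose integers $\ell\in[K]$ and $B\ge1$ with $B2^\ell\le N$. Split the agents into $\ell$ nonempty groups of size at most $2K/\ell$, and let $k(i)$ be the group of agent $i$. Each agent has $\max\{n,2\}$ actions.

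The table contains an independent uniform sign $v_i^b(a)$ for each *block* $b\in[B]$, agent $i$ and action $a$. It also contains an independent, uniformly random function $\beta$ from slates to $[B]$. On a slate $a$, the mechanism outputs $(b,z)$, where
$$
b=\beta(a),\qquad z_k=\operatorname{sign}\sum_{i:\,k(i)=k}v_i^b(a_i)\quad(k\in[\ell]),
$$
with $\operatorname{sign}0=1$. Given the table, this mechanism is deterministic and has at most $N$ outputs.

If $N=K$, we identify the outputs with distinct agents and obtain a router. If replays of incomplete slates are allowed, that router selects the first agent present, which reveals nothing.

Set $\varphi_i(a)=z_{k(i)}\,v_i^b(a)$, where $(b,z)$ is the deployed output. Then $d=K$ and we may take $\Lambda=K$.

*Step 2: the mean reward.* Fix a slate. If $a$ is not agent $i$'s action on it, then $v_i^b(a)$ is independent of the output and $\mathbb E\varphi_i(a)=0$. If it is, symmetry within the group gives $\mathbb E\varphi_i(a)=\mathbb E|\Sigma|/s$, where $s$ is the group's size and $\Sigma$ is a sum of $s$ independent signs. Hölder's inequality gives
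$$
\mathbb E|\Sigma|\ge(\mathbb E\Sigma^2)^{3/2}/(\mathbb E\Sigma^4)^{1/2}\ge\sqrt{s/3}.
$$
The mean reward of a slate $a$ is therefore
$$
\frac12+\delta\sum_i\gamma_i\mathbf 1_{\{a_i=x_i\}},\qquad\gamma_i\ge\sqrt{\frac{\ell}{6K}}. \tag{9}
$$

*Step 3: the information.* Work at $x=0$, and allow replays of arbitrary slates. Condition on the completions, the coin $G$ and the learner's seed. These are independent of the table, and they make the strategy deterministic. Let $(b_r,z_r)$ be the answer to call $r$, where call $0$ is the deployed slate. Let $V=v^{b_0}$, which is uniform and independent of $b_0$. We bound $\mathrm{MI}(V;O)$ by the chain rule.

The first answer contributes at most $\ell\log2$, and a repeated slate contributes nothing. On a new slate, $b_r$ is uniform and independent of the signs and of the earlier answers.

Each answer constrains the signs of one block only, so different blocks remain independent given the answers. If $b_r\ne b_0$, then $z_r$ therefore carries no information about $V$. If $b_r=b_0$, which has probability $1/B$, it carries at most $\ell\log2$. Hence
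$$
\mathrm{MI}(V;O)\le\ell\,(1+Q/B)\log2 .
$$
The deployed output is observed, so $\bar\varphi_i(a)^2=\mathbb E_0[v_i^{b_0}(a)\mid O]^2$. By Lemma 2, and by the trivial bound $|\varphi_i(a)|\le1$, Lemma 3 applies with either of
$$
\rho=2\ell\,(1+Q/B),\qquad\rho=Kn. \tag{10}
$$

*Step 4: parts 1 and 2.* Take $n=1$. Give the two actions probabilities proportional to $e^{\theta_i}$ and $e^{-\theta_i}$, at $\theta_i=0$. The scores are $\pm1$, and (9) gives $\nabla_iJ=\delta\gamma_ix_i/2$. For $T\ge K^3$, Lemma 3(a) gives error at least $cK\ell/(\rho T)$. We make two choices of parameters.

- With $\ell=1$ and $B=\lfloor N/2\rfloor\ge N/3$, the first value in (10) is at most $6(N+Q)/N$. The error is at least $cKN/((N+Q)T)$.
- With $\ell=\min\{K,\lfloor\log_2N\rfloor\}$, $B=1$ and $\rho=K$, the error is at least $c\min\{K,\log N\}/T$.

The larger of these bounds is at least $c\,\Gamma(K,N,Q)/T$, which proves part 1. Taking $N=K$ gives the lower bound in part 2. Both $\Gamma(K,K,Q)$ and $\Gamma(K,2K,Q)$ are of order $\log K+K^2/(K+Q)$, so the bounds match.

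*Step 5: part 3.* The uniform router is a softmax router with equal ratings. Use a trivial table and $\varphi_i(a)=\mathbf 1_{\{I=i,\,A_i=a\}}$. Then $\Lambda=\rho=1$, and the mean reward has the form in (9) with $\gamma_i=1/K$. With the policies of Step 4, Lemma 3(a) gives error at least $c/T$. ∎

### A.8 Proof of Theorem 5

*Step 1: the estimate.* Condition on the past of round $t$. Lemma 1 with $f=\mathbf 1_{\{\cdot=a\}}/\pi_i(a)$ gives
$$
\mathbb E\,\hat g_i(a)=J_t(a,\pi_{-i})-J_t(\pi),
$$
where $J_t$ is extended to product distributions by averaging. From (6), $|\pi_i(a)\hat g_i(a)|\le\frac12$ and $\sum_a\pi_i(a)^2\hat g_i(a)^2\le W_i^2/2$. Theorems 2 and 3 therefore give
$$
\mathbb E\sum_i\sum_a\pi_i(a)^2\,\hat g_i(a)^2\le\Gamma. \tag{11}
$$

*Step 2: one agent.* Drop the index $i$, and let $\pi^+$ be the updated policy. It lies in the interior of the simplex, so $\eta\hat g(a)+1/\pi^+(a)-1/\pi(a)$ does not depend on $a$. For every positive probability vector $q$, this yields
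$$
\eta\langle q-\pi^+,\hat g\rangle=D(q,\pi)-D(q,\pi^+)-D(\pi^+,\pi).
$$
Put $y_a=\eta\pi(a)\hat g(a)\in[-\frac12,\frac12]$ and $s_a=\pi^+(a)/\pi(a)$. Then
$$
\eta\langle\pi^+-\pi,\hat g\rangle-D(\pi^+,\pi)=\sum_a\bigl[(y_a-1)(s_a-1)+\log s_a\bigr]\le\sum_a\bigl[-y_a-\log(1-y_a)\bigr]\le\sum_ay_a^2,
$$
where the first inequality maximizes each term over $s_a>0$. Adding the two displays and summing over rounds,
$$
\sum_t\langle q-\pi_t,\hat g_t\rangle\le\frac{D(q,\pi_1)}\eta+\eta\sum_t\sum_a\pi_t(a)^2\hat g_t(a)^2 .
$$

*Step 3: all agents.* For a comparator action $a$, take $q=(1-\frac1T)e_a+\frac1T\pi_1$. Then $D(q,\pi_1)\le n\log T$, and replacing $e_a$ by $q$ changes the total mean reward by at most $1$. Taking expectations, summing over agents, and using (11),
$$
\mathrm{Reg}_T\le K+\frac{Kn\log T}\eta+\eta\,\Gamma T .
$$
The stated choice of $\eta$ proves part 1.

*Step 4: lower bounds.* For the uniform family of A.7, Step 5, we have $\gamma=1/K$ and $\Lambda=\rho=1$. Lemma 3(b) gives regret at least $\sqrt{KnT}/91$ for $T\ge Kn$.

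If the learner sees only its slate and the reward, then $\bar\varphi_i(a)=\mathbf 1_{\{A_i=a\}}/K$ and we may take $\rho=1/K$. The bound becomes $K\sqrt{nT}/91$ for $T\ge K^2n$. This proves part 3.

For part 2, use the address router with $N=K$, $\ell=1$ and $B=\lfloor K/2\rfloor$. By (9) and (10), we may take $\gamma=1/\sqrt{6K}$ and $\rho=6(K+Q)/K$. For $T\ge K^3n$, Lemma 3(b) gives
$$
\mathrm{Reg}_T\ge\frac1{546}\sqrt{\frac{K^2}{K+Q}\,KnT}.
$$
Taking the larger of this bound and $\sqrt{KnT}/91$ proves part 2. ∎

### A.9 Proof of Corollary 3

Fix a slate $a$ and an optimal slate $a^\star$. Write $w_i$ and $g_i$ for the exponentiated rating and the mean reward of $a_i$, and $w_i^\star$ and $g_i^\star$ for those of $a_i^\star$. Let $s=\sum_iw_i$, $s^\star=\sum_iw_i^\star$, and $\Delta_i=J(a_i^\star,a_{-i})-J(a)$. Since $\sum_kw_k(g_k-J(a))=0$,
$$
(s+w_i^\star-w_i)\,\Delta_i=w_i^\star\bigl(g_i^\star-J(a)\bigr)-w_i\bigl(g_i-J(a)\bigr).
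$$
Summing over $i$ gives
$$
s^\star\bigl(J^\star-J(a)\bigr)=s\sum_i\Delta_i+\sum_i(w_i^\star-w_i)\,\Delta_i .
$$
On both $a$ and $(a_i^\star,a_{-i})$, agent $i$ is selected with probability at most $\kappa/K$. Given that it is not selected, the output has the same law on the two slates. Hence $|\Delta_i|\le\kappa/K$, and the last sum is at most $\kappa(\kappa-1)$.

Divide by $s$, and use $s\ge K$, $s^\star/s\ge1/\kappa$ and $J^\star\ge J(a)$, to obtain
$$
J^\star-J(a)\le\kappa\sum_i\Delta_i+\frac{\kappa^2(\kappa-1)}K .
$$
Substituting $a=A_t$, taking expectations, and averaging over rounds proves the corollary. ∎
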